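\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\defn{\coloneqq}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\Dsf{\mathsf{D}}
\def\Gsf{\mathsf{G}}
\def\Ccal{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Worst-Case Limits of Block Selection in\\ Plug-and-Play Methods with Expansive Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block-coordinate plug-and-play (BC-PnP) estimates $b$ groups of unknowns by updating one group at a time with its own denoiser. For minimum mean squared error (MMSE) denoisers, which may be expansive, i.i.d.\ block selection reduces the best squared fixed-point residual at the rate $O(1/t)$. We determine how far this guarantee extends, for exact MMSE denoisers, smooth data-fidelity terms, and selection rules that do not look at the iterates. The worst-case residual, relative to the initial objective gap, tends to zero if and only if the smallest conditional selection probabilities have an infinite sum almost surely. When the partial sums are nonrandom and diverge, we find the exact asymptotic constant. It follows that no such rule improves on the known i.i.d.\ constant, that random reshuffling is asymptotically \emph{exactly $b$ times slower}, and that sequential selection has \emph{no uniform rate}, even for least squares with two blocks. We then consider $\Lambda$-Lipschitz denoisers, with the step a fixed fraction, at most one half, of the inverse smoothness constant. For large $\Lambda$ and long runs, reshuffling loses a factor of order $\min\{b,\Lambda\}$ for least squares and $\min\{b,\Lambda^2\}$ for general smooth data-fidelity terms. Sequential selection loses a factor of order $\Lambda^2$ when $b$ is fixed.
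\end{abstract}

\section{Introduction}

Plug-and-play (PnP) methods solve inverse problems by alternating between a step that fits the measurements and a denoiser that expresses the prior~\cite{Venkatakrishnan2013}. In blind problems the unknowns fall into groups, such as an image and a blur kernel, and each group needs its own denoiser. Gan et al.~\cite{Gan2023} introduced block-coordinate PnP (BC-PnP) for this setting. They model the denoisers as MMSE estimators and put no bound on their Lipschitz constants.

They describe three ways to choose the next block: sequentially, by reshuffling the blocks in each epoch, or by independent uniform draws. For independent draws they prove an $O(1/t)$ bound on the squared \emph{fixed-point residual} $\Gsf$, which measures how far the PnP operator would move the current iterate. For the sequential rule they bound a different quantity, the gradient of an implicit objective $f$. Reshuffling is not analyzed. The maps $\Gsf$ and $\nabla f$ have the same zeros, and the two analyzed rules behave alike in their experiments. One might therefore expect the residual bound to hold for all three rules.

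We show that it does not, and we identify the property of a rule that decides the matter. An expansive denoiser can turn a tiny change in its input into a large residual. Tiny updates can thus move a large residual from block to block, keeping it on the block least likely to be selected next. The worst case is governed by the probability of selecting that block. This probability is always $1/b$ for independent draws. For reshuffling it is positive only once per epoch, and for the sequential rule it is zero. Our examples use exact MMSE denoisers of proper priors and satisfy every assumption of~\cite{Gan2023}.

The proofs are collected in the supplementary material.

\section{Background}

\textbf{PnP with MMSE denoisers.} Gribonval~\cite{Gribonval2011} showed that an MMSE denoiser is the proximal operator of a possibly nonconvex function. Xu et al.~\cite{Xu2020} used this to prove convergence of single-block PnP with expansive denoisers. Later work gives rates through weak convexity~\cite{Pritchard2025} and treats mismatched priors~\cite{XuLiTang2026}. Other block-coordinate variants appear in~\cite{Sun2019,Porta2026,Desainte2026}. These papers give sufficient conditions for convergence. The result closest to ours is Theorem~2 of~\cite{Gan2023}, for which we know of no matching lower bound.

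\textbf{Block selection.} On strongly convex quadratics, cyclic coordinate descent can be slower than independent sampling by a factor of order $b^2$~\cite{SunYe2021}; see~\cite{Kamri2025} for further worst-case results. It still has a uniform rate, as it does for nonconvex smooth terms with convex regularizers~\cite{Cai2023}. Reshuffling repairs the standard bad example~\cite{LeeWright2019}, and Li and Sun~\cite{LiSun2026} recently proved that it matches the worst-case order of independent sampling on smooth strongly convex functions. Our results show that the residual of BC-PnP behaves differently. There is no conflict, since the implicit regularizer of an expansive denoiser is nonconvex.

For nonconvex regularizers, Latafat et al.~\cite{Latafat2022} analyze both random and essentially cyclic selection. Yang~\cite{Yang2026} characterizes the trajectories along which all block residuals vanish, and uses a conditional Borel--Cantelli argument to prove convergence for history-dependent rules. That characterization concerns one trajectory on one problem. Ours is a condition on the rule alone, and it decides whether a guarantee holds uniformly over problems.

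\textbf{Earlier ideas used here.} The upper bound in Theorem~\ref{Thm:All} is the argument of~\cite{Gan2023} with conditional probabilities in place of $1/b$. We obtain MMSE denoisers from small-noise limits of posterior means, studied for log-concave priors in~\cite{Darbon2021}, and control their slopes with the pair of covariance inequalities used in~\cite{Chewi2023}. Chains of coordinates that switch on in turn are standard in lower bounds~\cite{Nesterov2004,Carmon2020}. Our upper bound for least squares uses the cyclic monotonicity of convex gradients~\cite{Rockafellar1966}.

\textbf{Our contributions.} \textbf{\emph{(1)}} We characterize the nonadaptive rules that have a uniform residual guarantee, and find the exact asymptotic worst case for independent sampling and for reshuffling. \textbf{\emph{(2)}} We give a least-squares example on which sequential BC-PnP keeps a large residual for any prescribed time, while all the smoothness constants of~\cite{Gan2023} stay bounded. \textbf{\emph{(3)}} For steps at most $1/(2L)$ and long runs, we find how each of the three standard rules depends on a large Lipschitz constant of the denoiser. For reshuffling, the bounds also match in $b$, and they separate quadratic from nonquadratic data-fidelity terms.

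\section{Block Coordinate Plug-and-Play with General Selection Rules}

Write $x=(x_1,\dots,x_b)\in\R^n$ with $x_j\in\R^{n_j}$ and $b\ge2$. All vector norms are Euclidean. Block $j$ has a prior and a noise level $\sigma_j>0$. Its MMSE denoiser is $\Dsf_j(z)\defn\E[X_j\mid X_j+\sigma_j\xi=z]$, where $X_j$ follows the prior and $\xi$ is an independent standard Gaussian vector. Given a data-fidelity term $g$ and a step $\gamma>0$, the residual $\Gsf=(\Gsf_1,\dots,\Gsf_b)$ is
\[
\Gsf_j(x)\defn\tfrac1\gamma\big(x_j-\Dsf_j(x_j-\gamma\nabla_jg(x))\big).
\]
At iteration $k$, BC-PnP selects an index $i_k$ and sets
\[
x_j^k=\begin{cases}x_j^{k-1}-\gamma\Gsf_j(x^{k-1})&\text{if }j=i_k,\\ x_j^{k-1}&\text{otherwise.}\end{cases}
\]
Each $\Dsf_j$ is the gradient of a convex function $\psi_j$. Up to an additive constant, the implicit regularizer of~\cite{Gribonval2011,Gan2023} is
\begin{equation}\label{Eq:Reg}
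h_j(x_j)=\tfrac1\gamma\big(\psi_j^*(x_j)-\tfrac12\|x_j\|^2\big)
\end{equation}
on the range of $\Dsf_j$ and $+\infty$ elsewhere, where $\psi_j^*$ is the convex conjugate (see Section~\ref{Sec:Facts}). We set $h(x)\defn\sum_jh_j(x_j)$ and $f\defn g+h$.

A \emph{selection rule} is the law of a random sequence $(i_k)_{k\ge1}$ in $\{1,\dots,b\}$. The indices may depend on each other in any way. The rule is nonadaptive: this law does not depend on the problem. Define
\[
q_k\defn\min_{1\le j\le b}\Prob(i_k=j\mid i_1,\dots,i_{k-1}),\qquad Q_t\defn\sum_{k=1}^tq_k .
\]
Every rule has $Q_t\le t/b$. The \emph{i.i.d.}\ rule, which draws indices independently and uniformly, has $Q_t=t/b$. \emph{Reshuffling} uses an independent uniform permutation in each epoch of $b$ iterations. After the first draw of an epoch some block is excluded, so $Q_t=\lceil t/b\rceil/b$. The \emph{sequential} rule repeats $1,\dots,b$ and has $Q_t=0$.

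\section{Worst-Case Analysis of BC-PnP}

We first treat arbitrary MMSE denoisers and then those with a given Lipschitz constant. The following conditions are Assumptions~1--5 of~\cite{Gan2023} with zero denoiser error.

\begin{assumption}\label{As:Prior}
The priors of the blocks are independent and nondegenerate, and each $\Dsf_j$ is the exact MMSE denoiser.
\end{assumption}

Exactness only strengthens a lower bound, since the failures below cannot be attributed to training error.

\begin{assumption}
The function $g$ is bounded below and $\nabla g$ is $L$-Lipschitz. Each $\nabla_jg$ is $L_{\max}$-Lipschitz in $x_j$, where $L_{\max}\le L$.
\end{assumption}

\begin{assumption}\label{As:Reg}
Each $h_j$ is bounded below, and $\nabla h_j$ is $M$-Lipschitz on the range of $\Dsf_j$.
\end{assumption}

An \emph{instance} consists of block dimensions, priors, noise levels, and a function $g$ satisfying Assumptions~\ref{As:Prior}--\ref{As:Reg}, together with a point $x^0$ whose gap $\Delta\defn f(x^0)-\inf f$ is positive and finite. We measure progress by the best relative residual
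\[
R_t\defn\frac{\gamma}{\Delta}\,\min_{1\le k\le t}\|\Gsf(x^{k-1})\|^2 .
\]
A lower bound on $R_t$ applies to the average residual as well, and to any way of choosing an output among these iterates. For $0<\kappa<1$, put $C_\kappa\defn2/(1-\kappa)$.

\begin{theorem}\label{Thm:All}
Fix $b\ge2$, $0<\kappa<1$, and a selection rule. Let $W_t$ be the supremum of $\E[R_t]$ over all instances with $\gamma L_{\max}\le\kappa$.
\begin{enumerate}
\item[(a)] $W_t\to0$ if and only if $\sum_kq_k=\infty$ almost surely.
\item[(b)] Let $\bar Q_t\to\infty$ be positive numbers. If $Q_t\ge\bar Q_t$ almost surely, then $\bar Q_tW_t\le C_\kappa$. If $Q_t\le\bar Q_t$ almost surely for all $t$, then $\liminf_t\bar Q_tW_t\ge C_\kappa$.
\end{enumerate}
In particular, if $Q_t$ is nonrandom and tends to infinity, then
\[
W_t=(1+o(1))\,\frac{2}{(1-\kappa)\,Q_t}.
\]
The lower bounds hold already for instances with two coordinates per block, strongly convex $g$, and $\gamma L\le\kappa$.
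\end{theorem}

For the three standard rules, the theorem gives
\[
\text{i.i.d.: }\ tW_t\to bC_\kappa,\qquad
\text{reshuffling: }\ tW_t\to b^2C_\kappa,\qquad
\text{sequential: }\ \inf_tW_t>0 .
\]
The constant in Theorem~2 of~\cite{Gan2023} is $D_1=bC_\kappa/\gamma$ with $\kappa=\gamma L_{\max}$. Since $Q_t\le t/b$ always holds, neither a better proof nor another nonadaptive rule can reduce it.

The criterion is sensitive to small changes in the rule. Drawing uniformly among the blocks other than the one just updated gives $q_k=0$ for $k\ge2$, and so loses the guarantee. Conversely, replacing each sequential index independently, with probability $p>0$, by a uniform draw gives $tW_t\to bC_\kappa/p$.

\medskip\noindent
The supremum in Theorem~\ref{Thm:All} allows $M$ to be large and $g$ to be nonquadratic. The failure of the sequential rule needs neither.

\begin{theorem}\label{Thm:Seq}
Let $b\ge2$, $0<\kappa<1$, $t\ge1$, and $\eta>0$. There is an instance with $n=b+2$, $g(x)=\frac12\|Ax-y\|^2$, $\gamma L\le\kappa$, and $\gamma M\le1$ on which sequential BC-PnP satisfies
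\[
\|x^k-x^{k-1}\|^2\le\eta\gamma\Delta
\qquad\text{and}\qquad
\max_j\ \gamma\|\Gsf_j(x^{k-1})\|^2\ge\Delta/3,\qquad 1\le k\le t.
\]
\end{theorem}

Thus $\nabla f$ cannot be replaced by $\Gsf$ in Theorem~1 of~\cite{Gan2023}, with any constant depending on $b$, $\gamma$, $L$, and $M$. A test based on successive iterates can declare convergence on this instance at once. Yet at each of these iterates, one update made out of turn would lower $f$ by at least $(1-\kappa)\Delta/6$, by~\eqref{Eq:Descent} below.

\medskip\noindent
The denoisers in Theorem~\ref{Thm:Seq} become steeper as $t$ grows. Our last result quantifies what a bound on their slope restores.

\begin{theorem}\label{Thm:Lip}
There is an absolute constant $K_0$ with the following property. Let $b\ge2$, $0<\kappa\le1/2$, $K\defn\kappa\Lambda\ge K_0$, and let $T\ge\max\{2b^2,K^2\}$ be an integer. The supremum of $T\,\E[R_{bT}]$ over instances with $\gamma L\le\kappa$ and $\Lambda$-Lipschitz denoisers has the following order, with absolute implied constants.
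\begin{center}
\upshape
\begin{tabular}{lcc}
\toprule
Rule & $g(x)=\frac12\|Ax-y\|^2$ & General $g$\\
\midrule
I.i.d. & $\Theta(1)$ & $\Theta(1)$\\
Reshuffling & $\Theta(\min\{b,K\})$ & $\Theta(\min\{b,K^2\})$\\
Sequential & $\Omega(K^2)$ and $O(bK^2)$ & $\Omega(K^2)$ and $O(bK^2)$\\
\bottomrule
\end{tabular}
\end{center}
All the lower bounds hold with strongly convex $g$.
\end{theorem}

For least squares with $K_0\le K\le b$, the i.i.d.\ rule is insensitive to the slope of the denoiser, reshuffling pays for it linearly, and the sequential rule pays at least quadratically. A direct Lipschitz estimate gives $K^2$ for reshuffling too. The improvement to $K$ uses that the denoiser is a convex gradient and that the Hessian of $g$ is constant. The last column shows that the second property cannot be dropped.

\section{Conclusion}

For exact MMSE denoisers of unrestricted slope, a nonadaptive rule controls the residual of BC-PnP only through the iterations at which every block has a chance of being selected. Visiting every block in every epoch is not enough. Independent uniform sampling is asymptotically optimal among these rules, with exactly the constant found in~\cite{Gan2023}. A Lipschitz bound on the denoiser restores a uniform rate for the sequential rule, and a small enough bound narrows the gap for reshuffling.

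\section*{Limitations}

The hard instances depend on the horizon, and their noise levels are small compared with the spread of their priors. They do not contradict convergence on a fixed instance or the gradient bound of~\cite{Gan2023}, and we make no claim about typical trained denoisers. They satisfy the assumptions of~\cite{Gan2023}, but do not come from a bilinear measurement model. Rules that inspect the iterates, such as greedy selection, are not covered. In Theorem~\ref{Thm:Lip} the dimension grows with $T$, and the sequential bounds match only for fixed $b$.

\newpage
\appendix

{\Large\textbf{Supplementary Material}}

\medskip\noindent
Sections~\ref{Sec:All}--\ref{Sec:Lip} prove the three theorems. They rely on two lemmas proved in Section~\ref{Sec:Lemmas} and on the known facts stated in Section~\ref{Sec:Facts}.

Replacing $(g,\gamma)$ by $(\gamma g,1)$ preserves the iterates and $R_t$, and multiplies $f$, $\Gsf$, $L$, $L_{\max}$, and $M$ by $\gamma$. We therefore take $\gamma=1$. Lemma~2 of~\cite{Gan2023}, with zero denoiser error, states that for $L_{\max}\le\kappa<1$ and any choice of $i_k$,
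\begin{equation}\label{Eq:Descent}
\|\Gsf_{i_k}(x^{k-1})\|^2=\|x^k-x^{k-1}\|^2\le C_\kappa\big(f(x^{k-1})-f(x^k)\big).
\end{equation}

We build the examples from piecewise affine maps. A \emph{model denoiser} with parameters $0\le\rho<1\le\Lambda$ is a $\Lambda$-Lipschitz map $\Dsf=\nabla\psi$ with $\psi(z)=\frac\rho2\|z\|^2+\varphi(z)$, where $\varphi$ is convex, $\nabla\varphi$ is bounded, $\varphi(0)=0$, and $\nabla\varphi(0)=0$. Its regularizer is $\psi^*-\frac12\|\cdot\|^2$, which vanishes at $0$. A \emph{model instance} has model denoisers with common parameters, a strongly convex $g$ with Lipschitz gradient, and $x^0=0$. We write $\Delta^\circ$ for its gap.

Lemma~\ref{Lem:Real} approximates each model instance by true instances with the same $g$ and with $\Lambda$-Lipschitz denoisers. Consequently, if the model has $\min_{k\le t}\|\Gsf(x^{k-1})\|^2\ge r>0$ with probability at least $p>0$, then over those true instances
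\begin{equation}\label{Eq:Transfer}
\sup\E[R_t]\ge pr/\Delta^\circ .
\end{equation}
We write $[z]_a\defn\min\{\max\{z,0\},a\}$. We also use that a strongly convex quadratic equals $\frac12\|Ax-y\|^2$, for some $A$ and $y$, up to an additive constant.

\section{Proof of Theorem~\ref{Thm:All}}\label{Sec:All}

\textbf{Upper bounds.} The iterate $x^{k-1}$ is a function of $i_1,\dots,i_{k-1}$. Hence~\eqref{Eq:Descent} gives
\[
\Delta\,\E[Q_tR_t]\le\E\sum_{k=1}^tq_k\|\Gsf(x^{k-1})\|^2\le\E\sum_{k=1}^t\|\Gsf_{i_k}(x^{k-1})\|^2\le C_\kappa\Delta .
\]
This proves the first claim of (b). Applying~\eqref{Eq:Descent} to each possible first index shows that $R_t\le bC_\kappa$. So for every $a>0$,
\[
W_t\le C_\kappa/a+bC_\kappa\,\Prob(Q_t<a).
\]
If $Q_t\to\infty$ almost surely, letting $t\to\infty$ and then $a\to\infty$ gives $W_t\to0$.

\medskip\noindent
\textbf{Reduction of the lower bounds.} For each finite word $\omega$ in the letters $1,\dots,b$, let $j(\omega)$ be an index of smallest conditional probability after the history $\omega$. Choose it arbitrarily if $\omega$ has probability zero. Call iteration $k$ a \emph{hit} if $i_k=j(i_1,\dots,i_{k-1})$, and let $S_t$ count the hits up to time $t$. We will show that for all integers $t,N\ge1$ and all $0<\mu<\kappa/8$,
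\begin{equation}\label{Eq:Key}
W_t\ge\frac{\Prob(S_t<N)}{(1-\kappa+3\mu)N/2+b/\mu}.
\end{equation}

This implies the remaining claims. A hit at time $k$ has conditional probability $q_k$. If $\sum_kq_k<\infty$ with positive probability, the conditional Borel--Cantelli lemma gives an $N$ with $\Prob(\sup_tS_t<N)>0$. Then $\inf_tW_t>0$, which completes (a). Next, $S_t-Q_t$ is a martingale with $\E(S_t-Q_t)^2\le\E Q_t$. If $Q_t\le\bar Q_t$, take $N=\lceil\bar Q_t+\bar Q_t^{2/3}\rceil$. Chebyshev's inequality gives $\Prob(S_t\ge N)\le\bar Q_t^{-1/3}$, so $\liminf_t\bar Q_tW_t\ge2/(1-\kappa+3\mu)$. Letting $\mu\to0$ completes (b).

To prove~\eqref{Eq:Key}, we use blocks $x_j=(c_j,u_j)\in\R^2$. The vector $c$ will record the history, and $u_j$ will count the hits on block $j$.

\medskip\noindent
\textbf{Recording the history.} Given $\delta,w>0$, define $c(\omega)\in\R^b$ by starting from $0$ and applying, for each successive letter $j$ of $\omega$, the update
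\begin{equation}\label{Eq:Memory}
c_j\leftarrow c_j+\delta+w\sum_{i\ne j}c_i .
\end{equation}
The entries of $c(\omega)/\delta$ are polynomials in $w$ that do not depend on $\delta$. For $w=1$, the entry updated last is strictly the largest. The last letter can then be read off and its update undone, until $c=0$ signals the empty word. Distinct words therefore have distinct polynomial vectors. So we can choose $0<w\le\mu/b$ for which the vectors $c(\omega)$ are distinct over all words of length at most $t$. We then choose $0<\delta\le1/b$ so that all their entries lie in $[0,1]$.

Let $u_j(\omega)$ be the number of hits on block $j$ in $\omega$, and set $x(\omega)\defn(c(\omega),u(\omega))$. Let $\Omega$ be the set of words of length less than $t$ with fewer than $N$ hits. The points $x(\omega)$, $\omega\in\Omega$, are distinct and finite in number. Using bump functions with disjoint supports, choose a smooth, compactly supported $P:\R^{2b}\to\R$ such that
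\[
\nabla P(x(\omega))\ \text{ is the unit vector of the coordinate }u_{j(\omega)},\qquad\omega\in\Omega .
\]

\medskip\noindent
\textbf{The model instance.} Put $\theta\defn1-\kappa+3\mu\in(0,1)$. Take $\Lambda\ge1/\theta$ so large that $|P|\le\Lambda/2$ and $\|\nabla^2P\|\le\mu\Lambda$ everywhere. Define
\[
g(x)\defn\frac{1-\theta}{2}\|x\|^2-\theta\Big(\delta\sum_jc_j+w\sum_{i<j}c_ic_j\Big)+\frac{\mu}{2b}\Big(\sum_ju_j-N\Big)_+^2-\frac{P(x)}{\Lambda}.
\]
Each of the last three terms has a $\mu$-Lipschitz gradient. Thus $L\le\kappa$, and $g$ is $(\kappa-6\mu)$-strongly convex. In each block, the denoiser acts on the two coordinates separately by
\[
\Dsf^c(z)\defn[z/\theta]_1,\qquad \Dsf^u(z)\defn\sum_{l=0}^{N-1}[\Lambda(z-\theta l)]_1 .
\]
The ramps in $\Dsf^u$ have disjoint interiors, so this is a model denoiser with parameters $\rho=0$ and $\Lambda$. For integers $0\le l<N$, we have $\Dsf^u(\theta l)=l$ and $\Dsf^u(\theta l+1/\Lambda)=l+1$.

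At $x(\omega)$ with $\omega\in\Omega$, the third term of $g$ has zero gradient. The input to denoiser $j$ is therefore
\[
\Big(\theta\big(c_j+\delta+w\textstyle\sum_{i\ne j}c_i\big),\ \ \theta u_j+\Lambda^{-1}\mathbf 1\{j=j(\omega)\}\Big).
\]
Updating block $j$ performs~\eqref{Eq:Memory}, and it raises $u_j$ by one if $j=j(\omega)$ and leaves $u_j$ unchanged otherwise. It thus leads to $x(\omega j)$. Considering $j=j(\omega)$ also shows that $\|\Gsf(x(\omega))\|\ge1$. By induction, $\min_{k\le t}\|\Gsf(x^{k-1})\|\ge1$ on the event $S_t<N$.

\medskip\noindent
\textbf{The gap.} The conjugate potential of $\Dsf^c$ is $\theta c^2/2$, with domain $[0,1]$. That of $\Dsf^u$ has domain $[0,N]$, where it equals
\[
\int_0^u\Big(\theta\lfloor s\rfloor+\frac{s-\lfloor s\rfloor}{\Lambda}\Big)\,ds\ \ge\ \frac{\theta u^2}{2}-\frac{\theta u}{2}.
\]
Hence $h(x)+\frac{1-\theta}2\|x\|^2\ge-\theta U/2$, where $U\defn\sum_ju_j$. On the domain of $h$, the second term of $g$ is at least $-1-b$. Since $f(0)=-P(0)/\Lambda$, we obtain
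\[
\Delta^\circ\le b+2+\sup_{U\ge0}\Big\{\frac{\theta U}{2}-\frac{\mu}{2b}(U-N)_+^2\Big\}\le b+2+\frac{\theta N}{2}+\frac{b}{8\mu}\le\frac{\theta N}{2}+\frac b\mu .
\]
Now~\eqref{Eq:Transfer} gives~\eqref{Eq:Key}. \qed

\section{Proof of Theorem~\ref{Thm:Seq}}

Let $x_1=(c_1,u_1)$ and $x_2=(c_2,u_2)$, and let the other blocks be scalars. Put $\theta\defn1-\kappa/2$ and $w\defn\kappa/8$. For $0<\delta\le1$, let $\Lambda\defn1/(w\delta)\ge8$ and
\[
g(x)\defn\frac\kappa4\|x\|^2-\theta\delta(c_1+c_2)-wu_1(c_1-c_2)-wu_2(\delta-c_1+c_2).
\]
The bilinear part $-w(u_1-u_2)(c_1-c_2)$ has a Hessian of norm $2w$. So $g$ is a quadratic with Hessian eigenvalues in $[\kappa/4,3\kappa/4]$. The first two blocks use
\[
\Dsf^c(z)\defn\frac z2+\Big(\frac1\theta-\frac12\Big)[z]_{\theta t\delta},\qquad
\Dsf^u(z)\defn\frac z2+\Big(\Lambda-\frac12\Big)[z]_{1/\Lambda}.
\]
The other blocks use $z\mapsto z/2$ and stay at zero. This is a model instance with $\rho=1/2$. Note that $\Dsf^c(z)=z/\theta$ on $[0,\theta t\delta]$, that $\Dsf^u(0)=0$, and that $\Dsf^u(1/\Lambda)=1$.

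When $u_1=u_2=0$, the denoiser inputs for $c_j$, $u_1$, and $u_2$ are
\[
\theta(c_j+\delta),\qquad w(c_1-c_2),\qquad w(\delta-c_1+c_2).
\]
If $c_1=c_2$, updating block 1 adds $\delta$ to $c_1$ and leaves $u_1=0$, while $\|\Gsf_2\|\ge1$. If $c_1=c_2+\delta$, updating block 2 adds $\delta$ to $c_2$ and leaves $u_2=0$, while $\|\Gsf_1\|\ge1$. For $t$ iterations, the sequential rule alternates between these two situations. Every step has length at most $\delta$, and some block always has residual at least one.

It remains to bound the gap. Let $B$ be the box with $0\le c_j\le t\delta$, $0\le u_j\le1$, and all other coordinates zero. The full denoiser satisfies $\Dsf(z)-z/2\in B$. Its potential is therefore at most $\frac14\|z\|^2+\max_{y\in B}\ip{y}{z}$, and the conjugate potential is at least $s^2$, where $s\defn\operatorname{dist}(x,B)$. Also $\|x\|\le a+s$ with $a\defn(2+2t^2\delta^2)^{1/2}$. Since $g$ is convex and $\|\nabla g(0)\|\le2\delta$,
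\[
\Delta^\circ\le\sup_{s\ge0}\Big\{2\delta(a+s)+\tfrac12(a+s)^2-s^2\Big\}\le(a+2\delta)^2 .
\]
The right side tends to $2$ as $\delta\to0$. Fix $\delta$ so that $\Delta^\circ<5/2$ and $8C_\kappa\delta^2\le\eta$. Lemma~\ref{Lem:Real} gives an instance with $M\le1$ and $\Delta\le5/2$ on which, for $k\le t$, the steps have length at most $2\delta$ and $\max_j\|\Gsf_j(x^{k-1})\|^2\ge5/6\ge\Delta/3$. By~\eqref{Eq:Descent}, $\Delta\ge1/(2C_\kappa)$, so $4\delta^2\le\eta\Delta$. \qed

\section{Proof of Theorem~\ref{Thm:Lip}}\label{Sec:Lip}

\textbf{Upper bounds.} Here $C_\kappa\le4$. For the i.i.d.\ rule, Theorem~\ref{Thm:All} gives $T\,\E[R_{bT}]\le4$. For the other two rules, sum Lemma~\ref{Lem:Epoch} over $T$ epochs and apply~\eqref{Eq:Descent}. This gives $\sum_{s=0}^{T-1}\E\|\Gsf(x^{sb})\|^2\le4\Gamma\Delta$, so $T\,\E[R_{bT}]\le4\Gamma$, with $\Gamma$ as in that lemma.

\medskip\noindent
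\textbf{A common form for the lower bounds.} We take $K_0\ge32$, and note that $\Lambda\ge2K$. Let $\Ccal_j$ be compact convex sets containing $0$, with product $\Ccal$. Let $P$ be a function such that
\begin{equation}\label{Eq:PCond}
\nabla P\text{ is }(K/4)\text{-Lipschitz},\qquad\|\nabla P(0)\|\le\Lambda .
\end{equation}
Define
\[
g(x)\defn\frac\kappa4\|x\|^2-\frac{P(x)}\Lambda,\qquad\Dsf_j(z)\defn\operatorname{Proj}_{\Ccal_j}(\Lambda z).
\]
Then $g$ is strongly convex with $L\le3\kappa/4$, and it is quadratic if $P$ is. The map $\Dsf_j$ is the gradient of $\psi_j(z)=\max_{y\in\Ccal_j}\{\ip zy-\|y\|^2/(2\Lambda)\}$, so it is a model denoiser with $\rho=0$. A block update reads
\begin{equation}\label{Eq:Proj}
x_j\leftarrow\operatorname{Proj}_{\Ccal_j}\big(\lambda x_j+\nabla_jP(x)\big),\qquad\lambda\defn\Lambda(1-\kappa/2)\ge4 .
\end{equation}
We call the argument of this projection the \emph{input}. The regularizer is at least $-\frac12\|x\|^2$ on $\Ccal$ and is infinite outside. Convexity of $g$ and $\|\nabla g(0)\|\le1$ give
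\begin{equation}\label{Eq:Gap}
\Delta^\circ\le\max_{x\in\Ccal}\big(\|x\|+\tfrac12\|x\|^2\big)\le\tfrac12+\max_{x\in\Ccal}\|x\|^2 .
\end{equation}
Blocks that a construction does not use are scalars with $\Ccal_j=\{0\}$. In the rest of this section, superscripts on $c$, $u$, and $v$ label variables, and variables beyond the last label are read as zero.

\medskip\noindent
\textbf{I.i.d.\ selection.} Let block 1 be $(c^1,\dots,c^{2T})$ with $\Ccal_1=[0,1]^{2T}$. Put $c^0\defn1$ and $P\defn\sum_{s=1}^{2T}c^{s-1}c^s$, which satisfies~\eqref{Eq:PCond}. The input for $c^s$ is $\lambda c^s+c^{s-1}+c^{s+1}$. Each update of block 1 thus changes the first zero coordinate to one and changes nothing else. The residual equals one until block 1 has been drawn $2T$ times. By Markov's inequality, it is drawn fewer than $2T$ times in $bT$ iterations with probability at least $1/2$. Since $\Delta^\circ\le3T$, \eqref{Eq:Transfer} gives $\sup T\,\E[R_{bT}]\ge1/6$.

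\medskip\noindent
\textbf{Sequential selection.} Use scalars $c^s,v^s$ for $1\le s\le2T+1$. For odd $s$, place $c^s$ in block 1 and $v^s$ in block 2. For even $s$, do the reverse. Put $a\defn K/16$, $c^0\defn1$, and
\[
P\defn\sum_{s=1}^{2T+1}\big(c^{s-1}c^s+a\,v^s(c^{s-1}-c^s)\big).
\]
Its Hessian has norm at most $2+2a\le K/4$, and $\|\nabla P(0)\|\le1+a$, so~\eqref{Eq:PCond} holds. In $\Ccal_1$ and $\Ccal_2$, each $c^s$ lies in $[0,1]$, and the $v^s$ of the block are nonnegative with sum at most $a$.

Suppose that $v=0$, that $c^l=1$ for $l<s$, and that $c^l=0$ for $l\ge s$. The input for $c^l$ is at least one if $l\le s$ and zero otherwise. The input for $v^l$ is $a$ if $l=s$ and zero otherwise. Hence updating the block of $c^s$ only sets $c^s=1$, while the block of $v^s$ has residual $a$. The sequential rule starts in this state with $s=1$, and among blocks 1 and 2 it always updates the block of $c^s$ next. So the residual is at least $a$ throughout $T$ epochs. By~\eqref{Eq:Gap} and $T\ge K^2$, we have $\Delta^\circ\le2T+\frac32+2a^2\le3T$. Thus $\sup T\,\E[R_{bT}]\ge K^2/768$.

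\medskip\noindent
\textbf{Reshuffling: the instance.} We use the first $m\le b$ blocks and call them active. The \emph{leader} of an epoch is the first active block drawn in it. In the instance below, every active block starts an epoch ready to take a unit step. The leader takes its step and cancels those of the others, so an epoch makes little progress.

For $1\le s\le T+1$, use vectors $c^s,u^s,v^s\in\R^m$ whose $j$th entries belong to block $j$. Let $e\defn(1,\dots,1)/\sqrt m$ and $c^0\defn e$. Define
\[
P\defn\sum_{s=1}^{T+1}\Big(\ip{c^{s-1}}{c^s+\sqrt m\,u^s}+J(c^s,u^s,v^s)\Big),
\]
where $J$ is one of
\begin{align*}
J_{\mathrm{quad}}(c,u,v)&\defn-\tfrac m2\ip eu^2+2\sqrt m\,\ip vu-2m\ip ev\ip ec,\\
J_{\mathrm{gen}}(c,u,v)&\defn\sqrt m\;\chi\big(\|(c,u,v)\|^2\big)\Big(-\|u\|^2\ip eu+2\ip vu\big(1-\ip ec\big)\Big).
\end{align*}
Here $\chi$ is a fixed smooth function equal to $1$ on $(-\infty,3]$ and to $0$ on $[4,\infty)$.

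The sum of the inner products in $P$ has Hessian norm at most $2+\sqrt m$. The terms $J$ involve disjoint sets of variables. The Hessian of $J_{\mathrm{quad}}$ has norm at most $m+2\sqrt m+2m$. That of $J_{\mathrm{gen}}$ has norm at most $\ell\sqrt m$ for an absolute constant $\ell$. Indeed, since $\|e\|=1$, the cutoff and the polynomial factor are bounded on the ball of radius $2$ independently of $m$, and so are the operator norms of their first two derivatives. Thus $\nabla P$ has Lipschitz constant at most $8m$ in the first case and $(3+\ell)\sqrt m$ in the second. Also $\|\nabla P(0)\|=\sqrt{1+m}$. So~\eqref{Eq:PCond} holds for
\begin{equation}\label{Eq:m}
m\defn\min\{b,\lfloor K/32\rfloor\}\ \text{ with }J_{\mathrm{quad}},\qquad
m\defn\min\big\{b,\lfloor K^2/(12+4\ell)^2\rfloor\big\}\ \text{ with }J_{\mathrm{gen}}.
\end{equation}
Taking $K_0\defn\max\{32,12+4\ell\}$ ensures $m\ge1$.

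For an active block $j$, the set $\Ccal_j$ is given by the box constraints
\[
0\le c_j^s\le1/\sqrt m,\qquad0\le u_j^s\le1,\qquad0\le v_j^s\le\sqrt m,
\]
together with the two sum constraints
\[
\sum_su_j^s\le\frac{2T}m+1,\qquad\sum_sv_j^s\le\sqrt m .
\]
By~\eqref{Eq:Gap} and $T\ge2b^2$,
\[
\Delta^\circ\le\tfrac12+(T+1)+(2T+m)+m^2\le4T .
\]
Let $\mathcal E$ be the event that no block leads more than $2T/m$ of the first $T$ epochs. The leaders are independent and uniform on the active blocks. Chebyshev's inequality and a union bound give $\Prob(\mathcal E)\ge1-m^2/T\ge1/2$.

\medskip\noindent
\textbf{Reshuffling: the trajectory.} Let $N_j$ be the number of updates that active block $j$ has received so far. We claim that on $\mathcal E$, throughout the first $T$ epochs:
\begin{enumerate}
\item[(i)] $c_j^s=1/\sqrt m$ for $s\le N_j$, and $c_j^s=0$ otherwise;
\item[(ii)] $u^s$ is the indicator vector of the leader of epoch $s$ once that leader has been drawn, and is zero before;
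\item[(iii)] $v^s=0$ for all $s$.
\end{enumerate}
This holds at $x^0=0$. Assume it holds at the current iterate. Let $\nu_s$ be the number of active blocks with $N_j\ge s$, so that $\ip e{c^s}=\nu_s/m$. Since $\|(c^s,u^s,v^s)\|^2\le2$, the cutoff equals one near this point. For both choices of $J$ we have $\nabla_cJ=0$. The derivative $\partial J/\partial u_j$ is zero if $u^s=0$. If $u^s\ne0$, it is $-1$ for $J_{\mathrm{quad}}$ and $-1-2u_j^s$ for $J_{\mathrm{gen}}$. We now clip the inputs of block $j$ to the box.
\begin{itemize}
\item The input for $c_j^s$ is $\lambda c_j^s+c_j^{s-1}+c_j^{s+1}+\sqrt m\,u_j^{s+1}$. It clips to $1/\sqrt m$ if $s\le N_j+1$, and to zero otherwise.
\item The input for $u_j^s$ is $\lambda u_j^s+\mathbf 1\{s\le N_j+1\}+\partial J/\partial u_j$. If $u^s\ne0$, it clips to the current value $u_j^s$, because $\lambda\ge4$. If $u^s=0$, then $N_j<s$, and it clips to $\mathbf 1\{s=N_j+1\}$.
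\item The input for $v_j^s$ is $2\sqrt m\,(u_j^s-\nu_s/m)$ for $J_{\mathrm{quad}}$ and $2\sqrt m\,u_j^s(1-\nu_s/m)$ for $J_{\mathrm{gen}}$. It is positive only if $u_j^s=1$ and $\nu_s<m$, which requires $s$ to be the current epoch. It clips to $\sqrt m$ if $u_j^s=1$ and $\nu_s\le m/2$.
\end{itemize}
The clipped vector has at most one new nonzero $u$ entry and at most one nonzero $v$ entry. On $\mathcal E$ it therefore satisfies both sum constraints, so it is the projection in~\eqref{Eq:Proj}. This holds for every active block, whether or not it is drawn next.

Suppose that block $j$ is drawn next, in epoch $s$. Then $N_j=s-1$ and $u_j^s=0$, and all earlier epochs are complete. So its $v$ entries stay zero. The entry $c_j^s$ becomes $1/\sqrt m$, and $u_j^s$ becomes one exactly when $j$ is the leader. Nothing else changes, which proves (i)--(iii).

Finally, at any of these iterates let $s\defn\max_jN_j\le T$. Each of the $\nu_s$ blocks with $N_j=s$ would change $u_j^{s+1}$ from zero to one if updated, so $\|\Gsf\|^2\ge\nu_s$. If $\nu_s\le m/2$, then $s\ge1$, and the leader of epoch $s$ would change its entry of $v^s$ from zero to $\sqrt m$. In both cases $\|\Gsf\|^2\ge m/2$. By~\eqref{Eq:Transfer},
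\[
\sup T\,\E[R_{bT}]\ge m/16 .
\]
The two choices in~\eqref{Eq:m} give the two lower bounds for reshuffling. \qed

\section{Useful technical lemmas}\label{Sec:Lemmas}

\begin{lemma}\label{Lem:Real}
Consider a model instance with parameters $\rho$ and $\Lambda$, with gap $\Delta^\circ$, and with $\Gsf(0)\ne0$. There is a sequence of instances with the same $g$ and $x^0$, and with $\Lambda$-Lipschitz MMSE denoisers, such that $\limsup\Delta\le\Delta^\circ$. Along every finite index sequence, their iterates and residuals converge to those of the model. If $\rho=1/2$, these instances have $M\le1$.
\end{lemma}

\begin{proof}
First let $\rho>0$, and consider one block, of dimension $d$. The function $V\defn\psi^*$ is $(1/\Lambda)$-strongly convex and has a $(1/\rho)$-Lipschitz gradient. If $\|\nabla\varphi\|\le a$, then $V(x)\ge(\|x\|-a)_+^2/(2\rho)$. Since $\rho<1$, the model regularizer $V-\frac12\|\cdot\|^2$ is bounded below and grows quadratically. We may thus take the prior with density proportional to
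\[
\exp\big(-(V(x)-\tfrac12\|x\|^2)/\sigma^2\big),
\]
at noise level $\sigma$. The posterior given $z$ is proportional to $\exp((\ip zx-V(x))/\sigma^2)$, and its mode is $\Dsf(z)$. By~\eqref{Eq:Tweedie} and~\eqref{Eq:Cov}, its mean $\Dsf_\sigma(z)$ satisfies
\[
\rho I\preceq\nabla\Dsf_\sigma(z)\preceq\Lambda I,\qquad\|\Dsf_\sigma(z)-\Dsf(z)\|\le\sigma\sqrt{d\Lambda}.
\]
So $\Dsf_\sigma$ is $\Lambda$-Lipschitz and strongly monotone, and its range is $\R^d$. Its regularizer has gradient $\Dsf_\sigma^{-1}-\mathrm{id}$, which is Lipschitz with constant $\max\{1,1/\rho-1\}$.

A potential for $\Dsf_\sigma$ is $\psi_\sigma(z)\defn\sigma^2\log\int\exp((\ip zx-V(x))/\sigma^2)\,dx$. We have
\[
\psi(z)-\frac{\|x-\Dsf(z)\|^2}{2\rho}\le\ip zx-V(x)\le\psi(z)-\frac{\|x-\Dsf(z)\|^2}{2\Lambda}.
\]
Gaussian integration gives
\[
\tfrac{d\sigma^2}2\log(2\pi\rho\sigma^2)\le\psi_\sigma(z)-\psi(z)\le\tfrac{d\sigma^2}2\log(2\pi\Lambda\sigma^2).
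\]
Hence $\psi_\sigma\to\psi$ and $\psi_\sigma^*\to\psi^*$ uniformly as $\sigma\to0$. Apply this construction independently in every block. By~\eqref{Eq:Reg}, Assumptions~\ref{As:Prior}--\ref{As:Reg} hold and $\Delta\to\Delta^\circ$. The denoisers converge uniformly, so the iterates and residuals converge by induction on $k$. Since $\Gsf(0)\ne0$ in the model, \eqref{Eq:Descent} gives $\Delta>0$ for small $\sigma$ when $L_{\max}<1$; in general, $\Delta=0$ would force $\nabla f(0)=0$ and hence $\Gsf(0)=0$.

Now let $\rho=0$. For $0<s<1$, replace each $\psi$ by $\psi_s\defn(1-s)\psi+\frac s2\|\cdot\|^2$. This gives model denoisers with parameters $s$ and $\Lambda$, which converge locally uniformly to the original ones as $s\to0$. The conjugate of a sum is an infimal convolution, so
\[
\psi_s^*(x)=\min\big\{(1-s)\psi^*(y)+\tfrac s2\|v\|^2:\ x=(1-s)y+sv\big\}.
\]
Subtracting $\frac12\|x\|^2$ and summing over the blocks gives the known formula (see, e.g.,~\cite{Pritchard2026})
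\[
h_s(x)=(1-s)\min_y\Big\{h(y)+\frac{\|x-y\|^2}{2s}\Big\}.
\]
The domain of $h$ is bounded, because the original denoisers are bounded. Let $a'$ bound $\|\nabla g\|$ on it. For the minimizing $y$, convexity gives $g(x)\ge g(y)-a'\|x-y\|$. Therefore
\[
g(x)+h_s(x)\ge(1-s)\inf f+s\inf g-\frac{s\,(a')^2}{2(1-s)} .
\]
Since $h_s(0)=h(0)=0$, the gaps of the new models have upper limit at most $\Delta^\circ$ as $s\to0$. Apply the first part to each of them and take a diagonal sequence.
\end{proof}

\begin{lemma}\label{Lem:Epoch}
Consider an instance with $L\le\kappa$ and $\Lambda$-Lipschitz denoisers, and put $K=\kappa\Lambda$. Let $y^0,\dots,y^b$ be the iterates of one epoch from a given point $y^0$, and let $E\defn\E\sum_{k=1}^b\|y^k-y^{k-1}\|^2$. Then $\|\Gsf(y^0)\|^2\le\Gamma E$, where
\[
\Gamma=\begin{cases}
2+2bK^2&\text{for the sequential rule,}\\
\min\{b,\,4+4K^2\}&\text{for reshuffling,}\\
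\min\{b,\,4+16K\}&\text{for reshuffling with least-squares }g.
\end{cases}
\]
\end{lemma}

\begin{proof}
Write $r^k\defn-\Gsf(y^k)$ and $z^k\defn y^k-\nabla g(y^k)$. Let $I_k$ be the set of blocks not yet updated after $k$ steps. A subscript $I_k$ denotes restriction to these blocks. The steps of an epoch are orthogonal, so $\E\|y^k-y^0\|^2\le E$. For $j\in I_k$ we have $y_j^k=y_j^0$, and hence
\begin{equation}\label{Eq:Drift}
\|(r^k-r^0)_{I_k}\|\le\Lambda\|\nabla g(y^k)-\nabla g(y^0)\|\le K\|y^k-y^0\| .
\end{equation}
For the sequential rule this gives $\|r_j^0\|\le\|y^j-y^{j-1}\|+K\sqrt E$. Squaring and summing proves the first case.

For reshuffling and $0\le k<b$, put
\[
\alpha_k\defn\E\|r^k_{I_k}\|^2,\qquad\beta_k\defn\E\|(r^k-r^0)_{I_k}\|^2 .
\]
The next block is uniform on $I_k$, so
\[
E=\sum_{k=0}^{b-1}\frac{\alpha_k}{b-k}\ge\frac1b\sum_{k=0}^{b-1}\alpha_k .
\]
In particular, $\|r^0\|^2=\alpha_0\le bE$. Also $(1-k/b)\|r^0\|^2=\E\|r^0_{I_k}\|^2\le2\alpha_k+2\beta_k$. Averaging over $k$ gives
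\begin{equation}\label{Eq:Avg}
\|r^0\|^2\le4E+\frac4b\sum_{k=0}^{b-1}\beta_k .
\end{equation}
By~\eqref{Eq:Drift}, $\beta_k\le K^2E$, which proves the second case.

Now let $g$ have a constant Hessian $H$ with $0\preceq H\preceq\kappa I$. Fix $1\le k<b$ and $j\in I_k$. The function $\phi(z)\defn\psi_j(z)-\ip{y_j^0}z$ is convex, its gradient is $\Lambda$-Lipschitz, and $\nabla\phi(z_j^l)=r_j^l$ for $l\le k$. Convexity and~\eqref{Eq:Smooth} give
\begin{align*}
\phi(z_j^{l+1})&\ge\phi(z_j^l)+\ip{r_j^l}{z_j^{l+1}-z_j^l},\qquad0\le l<k,\\
\phi(z_j^0)&\ge\phi(z_j^k)+\ip{r_j^k}{z_j^0-z_j^k}+\tfrac1{2\Lambda}\|r_j^k-r_j^0\|^2 .
\end{align*}
Add these inequalities, use $z_j^{l+1}-z_j^l=-(H(y^{l+1}-y^l))_j$, and sum over $j\in I_k$:
\begin{equation}\label{Eq:Cycle}
\frac{\|(r^k-r^0)_{I_k}\|^2}{2\Lambda}\le\kappa\|r^k_{I_k}\|\,\|y^k-y^0\|+\sum_{l<k}\sum_{j\in I_k}\ip{r_j^l}{(H(y^{l+1}-y^l))_j}.
\end{equation}
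The first term on the right has expectation at most $\kappa(\alpha_k+E)/2$. For the $l$th term of the sum, condition on the first $l$ draws. For distinct $i,j\in I_l$, the probability that $i$ is drawn next and that $j\in I_k$ equals
\[
p\defn\frac1{b-l}\cdot\frac{b-k}{b-l-1}\le\frac1{b-l}.
\]
The conditional expectation of that term is therefore
\[
p\sum_{\substack{i,j\in I_l\\i\ne j}}\ip{r_j^l}{H_{ji}r_i^l}\le\frac{\kappa}{b-l}\|r^l_{I_l}\|^2,
\]
where we used $H\preceq\kappa I$ and $H_{jj}\succeq0$. So the sum in~\eqref{Eq:Cycle} has expectation at most $\kappa E$. We conclude that $\beta_k\le K(\alpha_k+3E)$, which also holds for $k=0$. Substituting into~\eqref{Eq:Avg} gives $\|r^0\|^2\le(4+16K)E$.
\end{proof}

\section{Background material}\label{Sec:Facts}

\textbf{MMSE denoisers.} Let $p_Z$ be the density of $Z=X+\sigma\xi$, and let $\psi(z)\defn\frac12\|z\|^2+\sigma^2\log p_Z(z)$. Tweedie's formula and its derivative read
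\begin{equation}\label{Eq:Tweedie}
\Dsf(z)=\nabla\psi(z),\qquad\nabla\Dsf(z)=\sigma^{-2}\operatorname{Cov}(X\mid Z=z),
\end{equation}
so $\psi$ is convex~\cite{Gribonval2011}. At $x=\Dsf(z)$, the regularizer of~\cite{Gan2023} is defined by $\gamma h(x)=-\frac12\|x-z\|^2-\sigma^2\log p_Z(z)$. This equals $\ip xz-\psi(z)-\frac12\|x\|^2$, which gives~\eqref{Eq:Reg}.

\medskip\noindent
\textbf{Covariance bounds.} Let $X\in\R^d$ have density proportional to $e^{-U}$, where $U$ is $\alpha$-strongly convex with a $\beta$-Lipschitz gradient and minimizer $x^*$. Then
\begin{equation}\label{Eq:Cov}
\beta^{-1}I\preceq\operatorname{Cov}(X)\preceq\alpha^{-1}I,\qquad\E\|X-x^*\|^2\le d/\alpha .
\end{equation}
The matrix bounds follow from the Cram\'er--Rao and Brascamp--Lieb inequalities~\cite{Brascamp1976,Chewi2023}. They extend from smooth $U$ to this setting by mollifying $U$. The last bound follows from integration by parts, since $d=\E\ip{\nabla U(X)}{X-x^*}\ge\alpha\E\|X-x^*\|^2$.

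\medskip\noindent
\textbf{Smooth convex functions.} If $\phi$ is convex on $\R^d$ and $\nabla\phi$ is $\Lambda$-Lipschitz, then~\cite[Theorem~2.1.5]{Nesterov2004}
\begin{equation}\label{Eq:Smooth}
\phi(z')\ge\phi(z)+\ip{\nabla\phi(z)}{z'-z}+\tfrac1{2\Lambda}\|\nabla\phi(z')-\nabla\phi(z)\|^2 .
\end{equation}

\medskip\noindent
\textbf{Conditional Borel--Cantelli lemma.} Let $(\mathcal F_k)$ be a filtration and let $B_k\in\mathcal F_k$. Almost surely on the event $\sum_k\Prob(B_k\mid\mathcal F_{k-1})<\infty$, only finitely many $B_k$ occur~\cite[Section~12.15]{Williams1991}.

\end{document}
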